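# A Short Proof of the Optimal Scalar Estimator under Integrity Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A scalar state is to be estimated from $m$ measurements, any $l$ of which may be overwritten by an attacker who knows the state and all the measurements. For a quasiconvex cost and $l<m/2$, Mo and Sinopoli showed that an optimal estimator is a min–max of $\binom{m}{2l}$ local estimators, provided these solve an associated design problem. We derive this theorem by applying one elementary fact twice: if closed intervals meet pairwise, then the infimum of their right endpoints lies in all of them. The same argument covers $l\ge m/2$. As in the original formulation, the estimates that the attacker can enforce from any given measurement vector are taken to be bounded. A separate result removes this convention when the cost has equal limits at $\pm\infty$ or the design problem has value below $+\infty$.

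## I. Introduction

A monitoring system that fuses many sensors should remain useful after some of them are captured. The operator cannot tell which readings are false, and the attacker can choose them jointly to do the most harm.

Mo and Sinopoli [1] studied this problem for a scalar state with $l$ of $m$ sensors under attack. They allowed any joint distribution and any quasiconvex cost. When $l\ge m/2$, no estimator improves on the constant ones. When $l<m/2$, their main result [1, Theorem 3] reduces the problem to the design of local estimators, each of which ignores $2l$ sensors. An explicit min–max rule turns any optimal family of local estimators into an optimal estimator.

We give a shorter proof, under the same assumptions. The theorem rests on two conversions, from local estimators to an estimator and back. Our observation is that *both conversions are the same operation*: form a family of pairwise intersecting intervals, and take the infimum of their right endpoints. Each conversion then takes a few lines, and the min–max rule appears as a leftmost right endpoint.

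*Related Work*

The only earlier proof of the theorem that we know is the one in [1]. Its lower bound splits each set of $2l$ sensors into halves and compares an inf–sup with a sup–inf. Its upper bound takes four steps and passes through a dual max–min rule. Both parts use upper and lower envelopes for each attacked set, and $l\ge m/2$ is treated by a separate lemma and theorem. The proof below needs no dual expressions, no envelopes for individual sets, and no distinction between the two ranges of $l$.

We keep from [1] the plan of proving two matching inequalities. We also keep two elementary observations: two sets of size $l$ fit in a set of size $2l$ [1, proof of Lemma 3], and two measurement vectors can be spliced into one that is reachable from both [1, proof of Lemma 1]. The second is the familiar minimum-distance argument for error-correcting codes [2].

The fact about intervals is the one-dimensional case of Helly's theorem [3], and we include its one-line proof. Choosing a point common to several convex hulls is a standard defence in Byzantine consensus [4], [5], and Yan et al. [6] use Helly's theorem to show that such a point exists. The first step of our proof recognizes the rule of [1] as a choice of this kind.

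Precursors of [1] treat symmetric estimators with squared error [7] and binary detection [8]. Removing $2l$ sensors is also central to work on vector states and dynamical systems [9]–[11], where the performance criteria are different.

Section II fixes the model, and Section III contains the entire proof. Section IV reads off two special cases. Section V, on which the earlier sections do not depend, extends the theorem to estimators that the attacker can drive to infinity. Section VI concludes.

## II. Problem Formulation

The state $x\in\mathbb R$ and the measurement vector $y\in\mathbb R^m$ have an arbitrary joint distribution. Fix an integer $0\le l\le m$. The attacker sees $(x,y)$ and replaces $y$ by any vector in

$$B(y)\triangleq\{z\in\mathbb R^m: z_i\ne y_i \text{ for at most } l \text{ indices } i\}.$$

An estimate $t$ costs $c(x-t)$, where $c:\mathbb R\to\mathbb R$ is quasiconvex. This means that

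$$c(x-t)\le\max\{c(x-a),\,c(x-b)\}\quad\text{whenever } a\le t\le b. \tag{1}$$

*Definition 1:* An estimator is a function $f:\mathbb R^m\to\mathbb R$. Its envelopes are

$$f^-(y)\triangleq\inf_{z\in B(y)}f(z),\qquad f^+(y)\triangleq\sup_{z\in B(y)}f(z).$$

We call $f$ *bounded under attack* if both are finite at every $y$. Its worst-case expected cost is then

$$\mathcal C(f)\triangleq\mathbb E\max\{c(x-f^-(y)),\,c(x-f^+(y))\}. \tag{2}$$

*Remark 1:* This is the criterion of [1], where the envelopes are likewise real-valued [1, Definition 5]. Also as in [1], an integrand that is not measurable is given its upper integral. We take $\mathbb Eh$ to be the infimum of $\mathbb EW$ over integrable $W$ with $W\ge h$ almost surely, with $\inf\emptyset=+\infty$. Section III uses only that $\mathbb E$ is monotone.

Let $k\triangleq\min(2l,m)$. Throughout, $\mathcal I$ and $\mathcal I'$ range over the subsets of $\{1,\dots,m\}$ of size $l$, and $\mathcal K$ ranges over those of size $k$.

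*Definition 2:* A local estimator for $\mathcal K$ is a function $\varphi_{\mathcal K}:\mathbb R^m\to\mathbb R$ that does not depend on the coordinates in $\mathcal K$. A family $\varphi=\{\varphi_{\mathcal K}\}$, with one local estimator for each $\mathcal K$, has cost

$$\mathcal L(\varphi)\triangleq\mathbb E\max_{\mathcal K}c(x-\varphi_{\mathcal K}(y)).$$

Its fused estimator is

$$F_\varphi(z)\triangleq\min_{\mathcal I}\ \max_{\mathcal K\supseteq\mathcal I}\ \varphi_{\mathcal K}(z). \tag{3}$$

## III. Optimal Estimator Design for Every $l$

*Theorem 1:* Let $c$ be quasiconvex. Every $F_\varphi$ is bounded under attack, and

$$\inf_f\mathcal C(f)=\inf_\varphi\mathcal L(\varphi),$$

where $f$ ranges over the estimators bounded under attack. If $\varphi^*$ minimizes $\mathcal L$, then $f^*=F_{\varphi^*}$ minimizes $\mathcal C$ over these estimators.

For $l<m/2$, writing $\mathcal J=\mathcal K\setminus\mathcal I$ in (3) gives

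$$f^*(z)=\min_{|\mathcal I|=l}\ \max_{|\mathcal J|=l,\ \mathcal J\cap\mathcal I=\emptyset}\ \varphi^*_{\mathcal I\cup\mathcal J}(z),$$

so the last assertion is exactly [1, Theorem 3]. The proof needs one lemma.

*Lemma 1:* If the intervals $[a_s,b_s]$ of a nonempty family meet pairwise, then $\inf_s b_s$ lies in every one of them.

*Proof:* For all $r$ and $s$ we have $a_r\le b_s$. Hence $a_r\le\inf_s b_s\le b_r$. ■

*Proof of Theorem 1:* We apply the lemma once in each direction.

1) *From local estimators to an estimator.* Fix a family $\varphi$, a vector $y$ and $z\in B(y)$. Consider the intervals

$$\Big[\min_{\mathcal K\supseteq\mathcal I}\varphi_{\mathcal K}(z),\ \max_{\mathcal K\supseteq\mathcal I}\varphi_{\mathcal K}(z)\Big],\qquad\text{one for each }\mathcal I.$$

They meet pairwise, because any $\mathcal I$ and $\mathcal I'$ lie in a common $\mathcal K$. Their least right endpoint is $F_\varphi(z)$, which therefore lies in all of them.

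Take an $\mathcal I$ containing every coordinate where $z$ differs from $y$. Then $\varphi_{\mathcal K}(z)=\varphi_{\mathcal K}(y)$ for all $\mathcal K\supseteq\mathcal I$, so

$$\min_{\mathcal K}\varphi_{\mathcal K}(y)\le F_\varphi(z)\le\max_{\mathcal K}\varphi_{\mathcal K}(y).$$

Since $z\in B(y)$ was arbitrary, $F_\varphi^\pm(y)$ obey the same bounds. They are thus finite, and (1) gives

$$\mathcal C(F_\varphi)\le\mathcal L(\varphi). \tag{4}$$

2) *From an estimator to local estimators.* Fix $f$ bounded under attack, a set $\mathcal K$ and a vector $y$. Consider the intervals

$$[f^-(u),\,f^+(u)],\qquad\text{one for each } u \text{ that agrees with } y \text{ outside }\mathcal K.$$

They also meet pairwise. Indeed, two such vectors $u,v$ differ in at most $2l$ coordinates. Copying $v$ into $u$ on $l$ of these, or on all of them if there are fewer, gives $z\in B(u)\cap B(v)$. Then $f(z)$ lies in both intervals.

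By Lemma 1, the number

$$\psi_{\mathcal K}(y)\triangleq\inf\{f^+(u): u \text{ agrees with } y \text{ outside }\mathcal K\}$$

lies in $[f^-(y),f^+(y)]$. It does not depend on the coordinates of $y$ in $\mathcal K$. So $\psi=\{\psi_{\mathcal K}\}$ is a family of local estimators, and (1) gives

$$\mathcal L(\psi)\le\mathcal C(f). \tag{5}$$

By (4) and (5) the two infima are equal. If $\varphi^*$ minimizes $\mathcal L$, then for every $f$ bounded under attack,

$$\mathcal C(F_{\varphi^*})\le\mathcal L(\varphi^*)\le\mathcal L(\psi)\le\mathcal C(f).\qquad■$$

## IV. Special Cases

Two further results of [1], its Theorems 2 and 6, follow by evaluating (3). Optimality is meant as in Theorem 1.

*Corollary 1:* If $l\ge m/2$ and $\delta^*$ minimizes $\mathbb E\,c(x-\delta)$ over $\delta\in\mathbb R$, then the constant estimator $\delta^*$ is optimal.

*Proof:* The only $\mathcal K$ is $\{1,\dots,m\}$. A family $\varphi$ is therefore a single constant $\delta$, with $F_\varphi=\delta$ and $\mathcal L(\varphi)=\mathbb E\,c(x-\delta)$. ■

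*Corollary 2:* Let $m=2l+1$, and suppose that $\tau_1^*,\dots,\tau_m^*:\mathbb R\to\mathbb R$ minimize $\mathbb E\max_i c(x-\tau_i(y_i))$. Then the median of $\tau_1^*(z_1),\dots,\tau_m^*(z_m)$ is an optimal estimator.

*Proof:* Each $\mathcal K$ omits exactly one index $i$, so $\varphi_{\mathcal K}(z)=\tau_i(z_i)$ for some function $\tau_i$. The rule (3) becomes $\min_{\mathcal I}\max_{i\notin\mathcal I}\tau_i(z_i)$, which is the $(l+1)$-st largest of $2l+1$ numbers. ■

## V. Estimators That Are Unbounded under Attack

Some estimators, such as the sample mean when $l\ge1$, have infinite envelopes. For them the criterion (2) of [1] needs values of $c$ at infinity. A quasiconvex function is monotone near each end of the real line, so the limits $c(\pm\infty)$ exist in $[-\infty,+\infty]$. With these values, (1) holds on the extended line, and (2) defines $\mathcal C(f)$ for every estimator.

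*Theorem 2:* Let $c$ be quasiconvex and let $\varphi^*$ minimize $\mathcal L$. If $c(+\infty)=c(-\infty)$, or if $\mathcal L(\varphi^*)<+\infty$, then $\mathcal C(F_{\varphi^*})\le\mathcal C(f)$ for every $f:\mathbb R^m\to\mathbb R$.

*Proof:* We may assume $\mathcal C(f)<+\infty$. Let $W$ be an integrable majorant of the integrand in (2). By (4), it suffices to show that $\mathcal L(\varphi^*)\le\mathbb EW$. Inequalities between random quantities below hold almost surely.

Lemma 1 is valid on the extended line. Step 2 above therefore gives local functions $\psi_{\mathcal K}$, possibly infinite, with $c(x-\psi_{\mathcal K}(y))\le W$. We must remove their infinite values.

1) Suppose $c(+\infty)=c(-\infty)$. By (1), this common value bounds $c$ from above. Replacing the infinite values of $\psi_{\mathcal K}$ by $0$ thus gives a family of cost at most $\mathbb EW$.

2) Suppose $\mathcal L(\varphi^*)<+\infty$, and take an integrable $V\ge\max_{\mathcal K}c(x-\varphi^*_{\mathcal K}(y))$. For $n\ge1$, form a real-valued local estimator $\psi^n_{\mathcal K}$ from $\psi_{\mathcal K}$ by replacing $+\infty$ with $\max\{n,\varphi^*_{\mathcal K}\}$ and $-\infty$ with $\min\{-n,\varphi^*_{\mathcal K}\}$. Writing $[t]_+=\max\{t,0\}$, put

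$$\varepsilon_n\triangleq\sum_{s=\pm1}\Big[\min\{c(x-sn),V\}-\max\{c(-s\infty),W\}\Big]_+ .$$

Where $\psi_{\mathcal K}(y)=s\infty$, we have $c(-s\infty)\le W$. There $\psi^n_{\mathcal K}(y)$ lies between $sn$ and $s\infty$, and also between $\varphi^*_{\mathcal K}(y)$ and $s\infty$. Applying (1) to both intervals gives

$$c(x-\psi^n_{\mathcal K}(y))\le\max\big\{W,\ \min\{c(x-sn),V\}\big\}\le W+\varepsilon_n .$$

Where $\psi_{\mathcal K}(y)$ is finite, the left side is at most $W$. Hence

$$\mathcal L(\varphi^*)\le\mathcal L(\psi^n)\le\mathbb EW+\mathbb E\varepsilon_n .$$

Each $\varepsilon_n$ is measurable, because the sublevel sets of $c$ are intervals. Moreover $0\le\varepsilon_n\le2(|V|+|W|)$, and $\varepsilon_n\to0$ since $c(x-sn)\to c(-s\infty)$. Dominated convergence gives $\mathbb E\varepsilon_n\to0$. ■

*Remark 2:* Theorem 2 can fail when neither hypothesis holds. Take $m=3$, $l=1$, $c(e)=\max\{e,0\}$ and $y=(x,x,0)$, where $x\ge0$ and $\mathbb Ex=+\infty$. The local estimate $\varphi_{\{1,2\}}(y)$ is then constant, so $\mathcal L\equiv+\infty$. The zero family is thus a minimizer, and its fused estimator has infinite cost. Yet $f(z)=\max\{z_1,z_2\}$ has $f^-(y)=x$ and $f^+(y)=+\infty$, so $\mathcal C(f)=0$.

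## VI. Conclusion

The theorem of Mo and Sinopoli follows from two applications of Helly's theorem on the line. The number $2l$ enters once in each: a set of $2l$ sensors is large enough to contain any two attacked sets, and small enough to be covered by two. The argument relies on the state being scalar, since convex sets in higher dimensions can meet pairwise without having a common point.

## References

[1] Y. Mo and B. Sinopoli, "Secure estimation in the presence of integrity attacks," *IEEE Transactions on Automatic Control*, vol. 60, no. 4, 2015. Statement numbers refer to the authors' manuscript.

[2] R. W. Hamming, "Error detecting and error correcting codes," *Bell System Technical Journal*, vol. 29, no. 2, pp. 147–160, 1950.

[3] L. Danzer, B. Grünbaum, and V. Klee, "Helly's theorem and its relatives," in *Proceedings of Symposia in Pure Mathematics*, vol. 7, 1963, pp. 101–180.

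[4] N. H. Vaidya and V. K. Garg, "Byzantine vector consensus in complete graphs," in *ACM Symposium on Principles of Distributed Computing*, 2013. arXiv:1302.2543.

[5] H. Mendes and M. Herlihy, "Multidimensional approximate agreement in Byzantine asynchronous systems," in *ACM Symposium on Theory of Computing*, 2013.

[6] J. Yan, Y. Mo, X. Li, and C. Wen, "A 'safe kernel' approach for resilient multi-dimensional consensus," arXiv:1911.10836, 2019.

[7] Y. Mo and B. Sinopoli, "Robust estimation in the presence of integrity attacks," in *52nd IEEE Conference on Decision and Control*, 2013.

[8] Y. Mo, J. Hespanha, and B. Sinopoli, "Resilient detection in the presence of integrity attacks," *IEEE Transactions on Signal Processing*, vol. 62, no. 1, pp. 31–43, 2014.

[9] H. Fawzi, P. Tabuada, and S. Diggavi, "Secure estimation and control for cyber-physical systems under adversarial attacks," *IEEE Transactions on Automatic Control*, vol. 59, no. 6, 2014. arXiv:1205.5073.

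[10] Y. Mo and R. M. Murray, "Multi-dimensional state estimation in adversarial environment," in *Chinese Control Conference*, 2015.

[11] X. Ren, Y. Mo, J. Chen, and K. H. Johansson, "Secure state estimation with Byzantine sensors: A probabilistic approach," arXiv:1903.05698, 2019.
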